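# Distinguishing cause from effect with non-additive Gaussian process mechanisms: direct causes and counterfactuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results in causal discovery usually restrict the way in which noise enters a mechanism. The simulated benchmarks of Mooij et al. (2016) obey no such restriction. Each variable is a random function of its causes and its noise, drawn from a Gaussian process with Gaussian kernel. We prove two almost-sure identifiability theorems for such models, on any finite acyclic graph and with unknown positive, analytic, rapidly decreasing noise densities. Both allow Gaussian measurement noise of unknown variance. First, an explicit score computed from the distribution of two variables decides whether one is a direct cause of the other, even in the presence of hidden variables and smooth selection bias. Second, suppose that there is no selection and that the only hidden variables are exogenous confounders with at least two children each. Then, within a class of models of probability one, the observational distribution determines the structural equations and the law of the confounders, up to changes of latent coordinates. It therefore determines all interventional and counterfactual distributions, although the mechanisms are not invertible in their noise. The results imply Bayesian consistency for almost every model under the prior. They cover the population versions of all four benchmark scenarios, with the numerical jitter set to zero.

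## 1. Introduction

Predicting what an action will do, or what would have happened without it, requires a causal model. Observational data provide only a distribution, which many causal models share. Already for two variables, every joint density can be represented as $Y=f(X,E)$ with $E$ independent of $X$, and also with the roles of $X$ and $Y$ exchanged (Mooij et al., 2016, Section 2.1). More generally, observations do not determine interventions without further assumptions, and interventions rarely determine counterfactuals (Ibeling and Icard, 2021).

The usual remedy is to restrict the form of the mechanisms. Identifiability is known, up to exceptional cases, for linear non-Gaussian models (Shimizu et al., 2006), additive noise models (Hoyer et al., 2009), post-nonlinear models (Zhang and Hyvärinen, 2009) and location-scale models (Immer et al., 2023). Confounders have been treated under linearity (Hoyer et al., 2008) and, partially, under additivity (Janzing et al., 2009). Counterfactuals have been identified for mechanisms that are invertible in the noise (Nasr-Esfahany et al., 2023). Ni (2026) surveys identifiability results for causal discovery.

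Mooij et al. (2016) tested causal discovery methods on simulated data with non-additive noise, measurement noise and, in one scenario, a hidden confounder. Their mechanisms are sample paths of Gaussian processes. This raises a question that precedes any comparison of methods: do such distributions determine the causal structure at all? Similar priors have been used for inference by Mooij et al. (2010) and Dhir et al. (2024). The latter give conditions under which the two directions have different marginal likelihoods, but allow for a positive probability of error. When a causal query is not identified, its posterior fails to concentrate (Bellot and Dhir, 2026).

We answer the question positively, and show that far more than the direction can be recovered. The assumptions are stated in Section 1.1. Our contributions are the following.

- We give a bivariate score that almost surely detects exactly the direct causes, with any acyclic hidden structure, smooth selection bias and Gaussian measurement noise (Theorem 3).
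- Without selection, and when all hidden variables are exogenous confounders, we identify the entire structural model within a class of probability one (Theorem 6). The graph and the number of confounders are unknown, and no instruments or proxies are assumed.
- We deduce Bayesian consistency and apply the results to the simulated benchmarks (Section 4).

The proofs exploit the singularities that critical points of a mechanism leave in the distribution of its output. The observation that an effect has high density where its mechanism is flat underlies Information-Geometric Causal Inference (Daniušis et al., 2010). Our second-moment estimates follow the treatment of random images of measures by Kahane (1985). To reconstruct a mechanism we use the mountain-climbing construction (Whittaker, 1966). Recovering a function from the widths of its wells is familiar from inverse spectral theory (Colin de Verdière, 2011).

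Sections 2 and 3 state the two theorems, Section 4 gives consequences, and Section 5 discusses limitations. Appendix A treats critical points of Gaussian fields. Appendices B and C prove the theorems.

### 1.1 Problem setting

A **standard field** on $\mathbb R^m$ is a centered Gaussian process with covariance $\exp(-|w-w'|^2)$. Its paths are real-analytic. A function is **Schwartz** if it is smooth and it and all its derivatives decay faster than every power.

**Definition 1.** A **design** consists of:

1. a finite directed acyclic graph on nodes $X_1,\dots,X_d$ and parentless nodes $Z_1,\dots,Z_K$, where $K\ge0$, with a positive length scale on each edge;
2. a set $\mathcal O\subseteq\{1,\dots,d\}$ of observed indices;
3. a positive Schwartz density for $Z=(Z_1,\dots,Z_K)$;
4. positive, real-analytic Schwartz densities $q_1,\dots,q_d$ on $\mathbb R$;
5. a selection function $\pi:\mathbb R^d\to(0,1]$ with bounded derivatives of all orders.

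Let $V_j$ be the vector of parents of $X_j$, each divided by the length scale of its edge. Let $m_j$ be the number of parents plus one.

**Definition 2.** A **model** consists of a design, mechanisms $g_j:\mathbb R^{m_j}\to\mathbb R$, and numbers $\alpha_j\in\mathbb R$, $\beta_j>0$, $\sigma_j\ge0$. A unit is generated by

$$X_j=g_j(W_j),\qquad W_j=(V_j,E_j),\qquad E_j\sim q_j, \tag{1}$$

where $Z,E_1,\dots,E_d$ are independent. The unit is recorded with probability $\pi(X)$. If it is recorded, we observe

$$Y_j=\alpha_j+\beta_jX_j+\sigma_jN_j,\qquad j\in\mathcal O, \tag{2}$$

with independent standard normal $N_j$. The law of $(Y_j)_{j\in\mathcal O}$ among recorded units is the **observational distribution**.

"Almost surely" refers to drawing $g_1,\dots,g_d$ once, as independent standard fields, for a fixed design. The numbers $\alpha_j,\beta_j,\sigma_j$ may depend on the mechanisms. The observer knows neither the design nor these numbers. By a **direct cause** we mean a parent in the full graph, which includes the hidden nodes.

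## 2. Direct Causes

### 2.1 The score

For observed indices $i\ne j$, define

$$\bar\sigma_j^2:=\liminf_{t\to\infty}\frac{-2\log|\mathbb E e^{\mathrm itY_j}|}{t^2},\qquad \varphi_{ij}(s,t):=e^{(\bar\sigma_i^2s^2+\bar\sigma_j^2t^2)/2}\;\mathbb E e^{\mathrm isY_i+\mathrm itY_j}.$$

Thus $\varphi_{ij}$ is the characteristic function with its Gaussian factors removed. We measure its decay along the $t$-axis and in a widening neighborhood of that axis:

$$D_j:=\sup\Big\{a:\int_1^\infty|\varphi_{ij}(0,t)|^2\,t^{a-1}\,dt<\infty\Big\},$$

$$D_{i\to j}:=\sup\Big\{a:\int_1^\infty\!\!\int_{|s|\le t^{1/4}}|\varphi_{ij}(s,t)|^2\,t^{a-5/4}\,ds\,dt<\infty\Big\}.$$

The number $D_j$ depends only on the law of $Y_j$. Our score is $C_{i\to j}:=D_{i\to j}-D_j$.

### 2.2 Identifiability

**Theorem 3.** *For every design, the following hold almost surely, for all values of $\alpha,\beta,\sigma$ and all observed $i\neq j$:*

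1. *$\bar\sigma_j=\sigma_j$.*
2. *$D_j=m_j$. In particular, the marginal law of $Y_j$ determines the number of direct causes of $X_j$, observed or not.*
3. *$C_{i\to j}=0$ if $X_i$ is a direct cause of $X_j$, and $C_{i\to j}\ge1/4$ otherwise.*

**Proof.** See Appendix B. The idea is that a local maximum of $g_j$ creates a singularity in the law of $X_j$. The units that produce it have almost the same values of all direct causes, so modulating by a direct cause does not weaken it. Every other variable still fluctuates among those units. The main difficulty is that the singularities are dense, so none can be isolated in a neighborhood. ∎

**Example 4.** For two observed variables and any admissible selection function, we obtain:

| Structure | $(D_1,D_2)$ | $C_{1\to2}$ |
|---|---|---|
| $X_1\to X_2$ | $(1,2)$ | $0$ |
| $X_1\to X_3\to X_2$, with $X_3$ hidden | $(1,2)$ | $\ge1/4$ |
| $X_1\leftarrow Z\to X_2$ | $(2,2)$ | $\ge1/4$ |
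| $X_1\leftarrow Z\to X_2$ and $X_1\to X_2$ | $(2,3)$ | $0$ |
| No edges | $(1,1)$ | $\ge1/4$ |

In the last row, any dependence is due to selection.

## 3. Mechanisms and Counterfactuals

We call a design **semi-Markovian** if all $X_j$ are observed, $\pi\equiv1$, and every $Z_k$ has at least two children.

Write $Y_j^\circ=\alpha_j+\beta_jX_j$ for the variables before measurement noise. Let $Q_j$ be the distribution function of $q_j$, so that $U_j=Q_j(E_j)$ is uniform on $(0,1)$. In these coordinates, (1) becomes

$$Y_j^\circ=F_j(Y^\circ,Z,U_j), \tag{3}$$

where $F_j$ uses only $U_j$ and the parents of $X_j$.

**Definition 5.** Two semi-Markovian models are **equivalent** if they have the same $\sigma_j$ and there is an invertible affine map $A$ such that:

1. $AZ$ has the law of $\tilde Z$;
2. for each $j$, either $\tilde F_j(y,Az,u)\equiv F_j(y,z,u)$ or $\tilde F_j(y,Az,1-u)\equiv F_j(y,z,u)$.

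The latent variables of equivalent models can be coupled so that the solutions of (3) coincide under all interventions on $Y^\circ$ simultaneously. Hence equivalent models have the same interventional and counterfactual distributions.

**Theorem 6.** *There is a class $\Omega_0$ of semi-Markovian models with the following properties.*

1. *For every semi-Markovian design, almost surely the model belongs to $\Omega_0$ for all values of $\alpha,\beta,\sigma$.*
2. *Any two models in $\Omega_0$ with the same observational distribution are equivalent, whatever their designs. Their graphs agree up to relabeling the confounders.*

**Proof.** See Appendix C, where $\Omega_0$ is defined explicitly. The singularity at a critical value of an earlier variable fixes its hidden parents. It reveals the law of the later variables within a single stratum of those confounders. One such law determines a mechanism as a function of its noise. Comparing these functions across strata recovers the distances between the strata, and hence coordinates for the confounders. Finally, the local maxima of the recovered mechanism sample their density. ∎

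The smallest confounded example is $X_1=g_1(Z,E_1)$, $X_2=g_2(X_1,Z,E_2)$. Even if this graph is known, it does not by itself permit identification of the effect of $X_1$ on $X_2$. Theorem 6 identifies that effect, and also the joint law of the potential outcomes.

## 4. Consequences

### 4.1 Bayesian estimation

**Corollary 7.** *Put any prior on designs and on $(\alpha,\beta,\sigma)$, and draw the mechanisms as independent standard fields. For almost every model under this prior, given a growing i.i.d. observational sample:*

1. *the posterior probability of the true set of edges between observed variables tends to one almost surely;*
2. *if the prior is concentrated on semi-Markovian designs, the posterior mean of a given bounded Borel quantity that is invariant under equivalence converges almost surely to its true value.*

Part 2 includes the probabilities of counterfactual events.

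**Proof.** The observational distribution is almost surely a measurable function of the infinite sample. By martingale convergence (Doob, 1949), it suffices to show that each target is almost surely a Borel function of that distribution. For the edges, this is Theorem 3.

The conditions defining $\Omega_0$ involve limits, enumerations of isolated zeros, and statements holding Lebesgue-almost everywhere, so $\Omega_0$ is Borel. Let $\vartheta$ be an invariant quantity and let $a$ be rational. By Theorem 6, the observational distributions of $\Omega_0\cap\{\vartheta\le a\}$ and of $\Omega_0\cap\{\vartheta>a\}$ form disjoint analytic sets. Lusin's separation theorem separates them by a Borel set. This gives the required measurability. ∎

### 4.2 The simulated benchmarks

Consider the simulator in Appendix C of Mooij et al. (2016). We use its population version, with exact integration and exact standardization. We set its numerical jitter $\tau$, which is $10^{-4}$ there, to zero.

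**Proposition 8.** *With these conventions, the conclusions of Theorem 3 hold and the model lies in $\Omega_0$, with probability one, in each of the scenarios* `SIM`, `SIM-c`, `SIM-ln` *and* `SIM-G`.

**Proof.** The graphs are semi-Markovian. Each noise variable, and the confounder, is an affine image of $e=\int_0^\xi \exp(F(x))\,dx$, where $\xi$ is standard normal and $F$ is a rescaled standard field. Almost surely, $F$ and each of its derivatives are $O(\sqrt{\log(2+|x|)})$. Thus $\exp(\pm F)$ grows more slowly than any positive power, and $\xi\mapsto e$ is an analytic diffeomorphism of $\mathbb R$. The density of $e$ is proportional to $\exp(-\xi^2/2-F(\xi))$. It is positive and analytic. It is also Schwartz, because $d/de=\exp(-F(\xi))\,d/d\xi$.

Standardizing an output is covered by $\alpha_j,\beta_j$. Standardizing the cause also shifts and rescales an input of the effect's mechanism, by amounts independent of that mechanism. The shift preserves its law, by stationarity. The rescaling multiplies an independent Gamma-distributed length scale, which therefore still has a conditional density. The resulting law of design and mechanisms is thus absolutely continuous with respect to a law under which they are independent. Almost-sure statements carry over. ∎

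By Example 4, the cause in all four scenarios is the variable with the smaller $D_j$. At the population level, the two marginals alone determine the direction.

## 5. Discussion and Conclusion

For the models studied here, identifiability requires neither additive noise nor the absence of confounding. Direct causes are visible in bivariate marginals. In the semi-Markovian case, the joint distribution determines the whole structural model within $\Omega_0$.

The results have three limitations.

1. As with faithfulness, the genericity condition applies to both competing models. Models outside $\Omega_0$ can reproduce an observational distribution and make different causal predictions, so there is no conflict with the impossibility results cited in the introduction.
2. We prove no rates. The arguments use arbitrarily high frequencies and far tails of the noise, and they do not bound the attainable accuracy at a given sample size.
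3. Feedback is not covered. Theorem 6 also excludes selection, hidden mediators, and hidden causes with a single child other than the scalar noise. Whether mechanisms can be recovered in those cases remains open.

## Appendix A. Critical Points of Gaussian Fields

Write $w=(v,e)\in\mathbb R^{m-1}\times\mathbb R$ and $\langle w\rangle=1+|w|$. Positive constants $C$ and $\gamma$ may change from line to line.

We use three standard facts about a standard field $g$. It is mixing under shifts, because its covariance tends to zero. Its reproducing kernel Hilbert space $\mathcal H$ contains the functions $e^{-|x-w|^2}P(x-w)$ for all polynomials $P$, because these are combinations of derivatives of the kernel. Finally, for measurable $h\ge0$, the Kac–Rice formula states that

$$\mathbb E\sum_{w:\nabla g(w)=0}h(w,g)=C_m\int\mathbb E\big[\,|\det\nabla^2g(w)|\,h(w,g)\,\big|\,\nabla g(w)=0\big]\,dw. \tag{4}$$

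See Azaïs and Wschebor (2009, Theorem 6.4) for continuous weights. Both sides define measures, so the identity extends to measurable weights. In particular, the local maxima form a stationary point process of intensity $\lambda_m\in(0,\infty)$.

### A.1 Regularity and ergodic averages

**Definition 9.** An analytic function $g:\mathbb R^m\to\mathbb R$ is **regular** if:

- **(R1)** $g$ and each of its derivatives are $O(\langle w\rangle)$;
- **(R2)** $|\nabla g|+|\det\nabla^2g|\ge\gamma\langle w\rangle^{-N}$ for some $\gamma,N>0$;
- **(R3)** distinct critical points have distinct critical values;
- **(R4)** for each sign, the pairs $(v,g(v,e))$, taken over local maxima with $\pm e>0$, are dense in $\mathbb R^m$.

Regularity is preserved by $g\mapsto\alpha+\beta g$ with $\beta>0$.

**Lemma 10.** *A standard field is almost surely regular.*

**Proof.** The supremum of any derivative over a unit cube has Gaussian tails. Stationarity and Borel–Cantelli give (R1).

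For (R2), suppose that on a unit cube the derivatives up to order three are bounded by $M\ge1$, and that $|\nabla g|+|\det\nabla^2g|<\eta$ somewhere. At some point of a grid of mesh $\eta$, we then have $|\nabla g|\le CM\eta$ and $|\det\nabla^2g|\le CM^m\eta$. At a fixed point, the gradient has a bounded density and is independent of the Hessian. A nonzero polynomial $P$ of degree $m$ in Gaussian variables satisfies $\mathbb P(|P|\le x)\le Cx^{1/m}$ (Carbery and Wright, 2001). The event therefore has probability at most

$$C\eta^{-m}(M\eta)^m(M^m\eta)^{1/m}=CM^{m+1}\eta^{1/m}.$$

Letting $\eta\to0$ shows that the infimum on every cube is positive. For the cube at $n\in\mathbb Z^m$, take $M=\langle n\rangle$ and $\eta=\langle n\rangle^{-N}$ with $N$ large. Borel–Cantelli gives (R2).

For $w\ne w'$, the Gaussian vector $(\nabla g(w),\nabla g(w'),g(w)-g(w'))$ is nondegenerate, because the spectral density is positive. It has $2m+1$ components and $2m$ parameters. A smooth field with locally bounded densities and more components than parameters almost surely has no zero (Azaïs and Wschebor, 2009, Proposition 6.11). This gives (R3).

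The space $\mathcal H$ is dense in $C^2$ on every cube. Hence a local maximum with $e\in(0,1)$ and $(v,g(v,e))$ in a given open ball occurs with positive probability. Ergodicity in $e$, applied to countably many balls, gives (R4). ∎

**Lemma 11.** *Let $g$ be a standard field. Each of the following holds almost surely, for both signs.*

*(a) For a fixed locally integrable Borel function $f$ on $\mathbb R^{m-1}$, as $L\to\infty$,*

$$\frac1L\sum_{\substack{(v,e)\text{ local maximum}\\0<\pm e\le L}}f(v)\,\delta_v\longrightarrow\lambda_mf(v)\,dv\quad\text{vaguely}.$$

*(b) Fix $v,v'$, and let $e_n\to\pm\infty$ be the successive local maxima of $g(v,\cdot)$. The empirical law of $(g(v,e_n),g(v',e_n))$ converges weakly to the law of*

$$\big(\Lambda,\;k\Lambda+\sqrt{1-k^2}\,N\big),\qquad k=e^{-|v-v'|^2}.$$

*Here $\Lambda$ has a universal nondegenerate law and $N$ is an independent standard normal.*

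**Proof.** For (a), apply the ergodic theorem to a countable dense family of compactly supported test functions, for both $f$ and $|f|$. The means are given by (4).

For (b), the product form of the kernel gives $g(v',\cdot)=kg(v,\cdot)+\sqrt{1-k^2}\,g^\perp$, where $g^\perp$ is a standard field independent of $g(v,\cdot)$. Apply the ergodic theorem to this pair of fields. The variable $\Lambda$ is the height of a typical local maximum, which has a density by (4). ∎

### A.2 The singularity at a local maximum

Fix a smooth function $\chi\ge0$, not identically zero, supported in $[1,2]$. Put

$$\psi(y)=\int\chi(\tau)e^{\mathrm i\tau y}\,d\tau,\qquad \kappa_m=\int_{\mathbb R^m}\psi(-|x|^2/2)\,dx.$$

The function $\psi$ is Schwartz, and $\kappa_m=(2\pi)^{m/2}e^{-\mathrm i\pi m/4}\int\chi(\tau)\tau^{-m/2}d\tau\ne0$. Write $\mathsf d(w,w')=\min(1,|w-w'|)$.

The next lemma isolates one singularity from all others. It allows discontinuous input densities, because the inputs are themselves outputs of random mechanisms.

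**Lemma 12.** *Fix Borel functions $\rho$, $H$ and $b_T$ such that:*

1. *$\rho$ is a probability density on $\mathbb R^m$ with $\iint\rho(w)\rho(w')\,\mathsf d(w,w')^{-a}\,dw\,dw'<\infty$ for all $a<m$;*
2. *$H(w,y)$ is smooth in $y$, and for every $l\geq0$ we have $|\partial_y^lH(w,y)|\le M_l(w)\langle y\rangle^{N_l}$, where $M_l$ has finite moments of all orders under $\rho$;*
3. *$|b_T|\le1$, and $b_T(T^{-1/2}x)\to1$ for every $x\in\mathbb R^m$.*

*Let $g$ be a standard field. Almost surely, at every local maximum $w_0$ with value $c=g(w_0)$, as $T\to\infty$ through powers of two,*

$$T^{m/2}\!\int b_T(w-w_0)\,\rho(w)H(w,g(w))\,\psi\big(T(g(w)-c)\big)\,dw\longrightarrow\frac{\kappa_m\,\rho(w_0)H(w_0,c)}{|\det\nabla^2g(w_0)|^{1/2}}. \tag{5}$$

**Proof.** By (4), it suffices to prove (5) for almost every fixed $(w_0,c)$, under the Gaussian law conditioned on $g(w_0)=c$ and $\nabla g(w_0)=0$, on the event that the Hessian is negative definite. We may assume that $w_0$ is a Lebesgue point of each function $\rho_l:=\rho\,\partial_y^lH(\cdot,c)$.

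Expand $H$ in $y$ around $c$, and put $\psi_l(y)=y^l\psi(y)/l!$. The integral in (5) equals

$$\sum_{l<m}T^{-l}\int b_T(w-w_0)\,\rho_l(w)\,\psi_l\big(T(g(w)-c)\big)\,dw+O(T^{-m}).$$

Each $\psi_l$ has frequencies in $[1,2]$. We split each integral at $|w-w_0|=r$, with $r>0$ rational.

*The inner part.* For small $r$, we have $c-g(w)\ge\gamma|w-w_0|^2$ on the ball. Substitute $w=w_0+T^{-1/2}x$. The factor multiplying $\rho_l$ is bounded by $C\langle x\rangle^{-m-1}$ and converges to $\psi_l(\frac12x^\top\nabla^2g(w_0)x)$. At a Lebesgue point of an integrable function,

$$\int|\rho_l(w_0+T^{-1/2}x)-\rho_l(w_0)|\,\langle x\rangle^{-m-1}dx\to0.$$

So $T^{m/2}$ times each inner integral converges. For $l=0$, its limit is the right side of (5).

*The outer part.* Let $w,w'$ lie outside the ball, let $t,t'\in[T,2T]$, and abbreviate $\mathsf d=\mathsf d(w,w')$. The conditional standard deviation of $tg(w)-t'g(w')$ is

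$$\varsigma=\sup\big\{|th(w)-t'h(w')|:\ \|h\|_{\mathcal H}\le1,\ h(w_0)=0,\ \nabla h(w_0)=0\big\}.$$

We use the test functions

$$h(x)=e^{-|x-w|^2}\,\frac{|x-w_0|^2}{|w-w_0|^2}\,\ell(x),\qquad \ell(x)=\frac{(w'-x)\cdot(w'-w)}{|w'-w|\max(1,|w'-w|)}\quad\text{or}\quad\ell(x)=1.$$

Their polynomial factors have degree at most three, and their coefficients around $w$ are bounded in terms of $r$. Hence their norms are bounded in terms of $r$.

The first choice has $h(w)=\mathsf d$ and $h(w')=0$, so $\varsigma\ge\gamma T\mathsf d$. The second has $h(w)=1$ and $|h(w')-1|\le C\mathsf d$, so $\varsigma\ge\gamma|t-t'|-CT\mathsf d$. Together they give

$$\varsigma^2\ge\gamma\big((t-t')^2+T^2\mathsf d^2\big).$$

Insert the Fourier representation of $\psi_l$, and put $a=m-\frac12$. The second moment of the outer integral is at most

$$\frac C{T^2}\iint_{[T,2T]^2}\iint|\rho_l(w)\rho_l(w')|\,e^{-\gamma(t-t')^2-\gamma T^2\mathsf d^2}\le CT^{-1-a}\iint|\rho_l(w)\rho_l(w')|\,\mathsf d^{-a}.$$

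The last integral is finite by Hölder's inequality and assumptions 1 and 2. After multiplication by $T^m$, the bound is $O(T^{-1/2})$, which is summable over powers of two. Thus the outer integral is almost surely $o(T^{-m/2})$, for all rational $r$ simultaneously. ∎

## Appendix B. Proof of Theorem 3

### B.1 Two units with the same mechanisms

Generate two independent units from (1), before selection, using the same random mechanisms. Primes mark the second unit, and $\Delta$ denotes the difference between the units. We write $\mathbf P$ and $\mathbf E$ when averaging over both units and the mechanisms.

**Lemma 13.** *Let $\mathcal I$ be a set of nodes not containing $X_j$, and let all radii below lie in $(0,\frac12)$. Then*

$$\mathbf P\big(|\Delta E_j|\le\eta_0,\ |\Delta\nu|\le\eta_\nu\text{ for all }\nu\in\mathcal I\big)\le C\eta_0\prod_{\nu\in\mathcal I}\eta_\nu\log(1/\eta_\nu).$$

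*Moreover, $W_j$ almost surely has a density satisfying assumption 1 of Lemma 12.*

**Proof.** All marginals of $\Delta Z$, and all $\Delta E_k$, have bounded densities. Generate the remaining nodes in a topological order. Given the earlier steps and $E_k,E_k'$, the variable $\Delta X_k$ is centered normal with variance

$$2\big(1-e^{-|\Delta W_k|^2}\big)\ge\min(1,|\Delta E_k|^2).$$

Given only the earlier steps, the probability that $|\Delta X_k|\le\eta$ is therefore at most

$$\mathbf E\min\Big(1,\frac{\eta}{\min(1,|\Delta E_k|)}\Big)\le C\eta\log(1/\eta).$$

At step $j$, the event $|\Delta E_j|\le\eta_0$ has conditional probability at most $C\eta_0$. Multiplying these bounds proves the inequality. Taking $\mathcal I$ to be the parents of $X_j$ gives $\mathbf E\,\mathsf d(W_j,W_j')^{-a}<\infty$ for $a<m_j$.

Finally, for regular $g_k$ and Lebesgue-almost every $v$, the analytic function $g_k(v,\cdot)$ is nonconstant, so $g_k(v,E_k)$ has a density. By induction, $(Z,X)$ has a density, and hence so does $W_j$. ∎

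Put $m=m_j$ and $\phi(s,t)=\mathbb E[\pi(X)e^{\mathrm isX_i+\mathrm itX_j}]$, where the expectation is over one unit before selection. We first compute the two exponents for $\phi$, using the region $|s|\le\lambda t^{1/4}$ for an arbitrary rational $\lambda>0$.

### B.2 Lower bounds on the exponents

Let $0\le S\le\lambda t^{1/4}$. Averaging $|\phi(s,t)|^2$ over $s\sim\mathcal N(0,2S^2)$ and over the mechanisms gives

$$\mathbf E\big[\Psi e^{\mathrm it\Delta X_j}\big],\qquad \Psi=\pi(X)\pi(X')\,e^{-S^2(\Delta X_i)^2}. \tag{6}$$

Fix a small $\varepsilon>0$, and put $\eta=t^{\varepsilon-1}$.

On the event $|\Delta W_j|>\eta$, condition on the exogenous variables of both units and on all mechanisms except $g_j$. Then $\Psi$ is a smooth function of $(X_j,X_j')$, with polynomially bounded derivatives. The variable $\Delta X_j$ is normal with standard deviation at least $\eta$, and it is independent of $X_j+X_j'$. Integrate by parts $n$ times in $\Delta X_j$.

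Each derivative of the normal density costs a factor of at most $\eta^{-1}$, up to a polynomial in a standard normal variable. An $l$-th derivative of $\Psi$ is bounded by $(1+S)^l$ times a polynomial in derivatives of downstream mechanisms $g_k$, evaluated at $W_k$ or $W_k'$. Each such evaluation has a fixed Gaussian law, since $g_k$ is stationary and independent of its inputs. As $1+S\le C/\eta$, the event contributes at most $C_n(t\eta)^{-n}=C_nt^{-\varepsilon n}$ to (6), for every $n$.

On the event $|\Delta W_j|\le\eta$, we take absolute values. Lemma 13 bounds the contribution by $Ct^{-m+(m+1)\varepsilon}$.

If $X_i$ is not a parent of $X_j$ and $S=\lambda t^{1/4}$, we can do better. The factor $\Psi$ is at most $\exp(-t^{2\varepsilon})$ unless $|\Delta X_i|\le t^\varepsilon/S$. Adding $X_i$ to the parents in Lemma 13 gives the bound $Ct^{-m-1/4+(m+2)\varepsilon}$.

The uniform density on $[-S,S]$ is at most a constant times the density of $\mathcal N(0,2S^2)$. Integrate the bounds in $t$, with $S=0$ and with $S=\lambda t^{1/4}$, and let $\varepsilon\to0$. Almost surely, $D_j\ge m$ and $D_{i\to j}\ge m$. If $X_i$ is not a parent, then $D_{i\to j}\ge m+\frac14$.

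### B.3 Upper bounds on the exponents

Condition on all mechanisms except $g_j$, and let $\rho$ be the density of $W_j$. Let $X^y$ be the solution of (1) when its $j$-th equation is replaced by $X_j=y$. Put

$$H(w,y)=\mathbb E[\pi(X^y)\mid W_j=w]>0.$$

By (R1), the $y$-derivatives of $\pi(X^y)$ are bounded by polynomials in $(Z,E,y)$. Hence $H$ satisfies assumption 2 of Lemma 12. Neither $\rho$ nor $H$ depends on $g_j$. By Lemma 11(a), applied to the density of $V_j$, some local maximum $w_0$ of $g_j$ has $\rho(w_0)>0$. Let $c=g_j(w_0)$.

Lemma 12 with $b_T=1$ shows that

$$T^{m/2}\int\chi(\tau)\,e^{-\mathrm iT\tau c}\,\phi(0,T\tau)\,d\tau$$

has a nonzero limit along powers of two. By Cauchy–Schwarz, the mean of $|\phi(0,t)|^2$ over $[T,2T]$ is eventually at least $\gamma T^{-m}$. Thus $D_j\le m$.

Now suppose that $X_i$ is a parent, and let $x_0$ be its value at $w_0$. With $S=\lambda T^{1/4}$,

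$$\frac1{2S}\int_{-S}^S\int\chi(\tau)\,e^{-\mathrm isx_0-\mathrm iT\tau c}\,\phi(s,T\tau)\,d\tau\,ds=\mathbb E\Big[\pi(X)\,\frac{\sin S(X_i-x_0)}{S(X_i-x_0)}\,\psi\big(T(X_j-c)\big)\Big].$$

The fraction is an admissible $b_T(W_j-w_0)$, because $ST^{-1/2}\to0$. By Lemma 12, the mean of $|\phi|^2$ over $[-S,S]\times[T,2T]$ is eventually at least $\gamma T^{-m}$. Thus $D_{i\to j}\le m$.

### B.4 Measurement noise and scale

Since its exponent is finite, $\phi(0,t)$ is not $O(e^{-\gamma t^2})$ for any $\gamma>0$. This gives $\bar\sigma_j=\sigma_j$. Consequently,

$$|\varphi_{ij}(s,t)|=|\phi(\beta_is,\beta_jt)|\,/\,\mathbb E\pi(X).$$

Rescaling only changes $\lambda$. The bounds hold for all rational $\lambda>0$ simultaneously, and hence for all $\lambda>0$ by inclusion of the regions. This proves Theorem 3. ∎

## Appendix C. Proof of Theorem 6

### C.1 Stationary phase with infinitely many critical points

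**Lemma 14.** *Let $g$ be regular, with critical points $w_n$ and critical values $c_n$. Let $\rho$ be a complex Schwartz function. For every $J$, as $t\to\infty$,*

$$\int e^{\mathrm itg}\rho=\sum_{r<J}t^{-m/2-r}\sum_na_{n,r}\,e^{\mathrm itc_n}+O(t^{-m/2-J}),\qquad\sum_n|a_{n,r}|<\infty. \tag{7}$$

*Here $a_{n,r}$ are the local stationary phase coefficients. In particular, $a_{n,0}/\rho(w_n)$ is a nonzero constant depending only on $\nabla^2g(w_n)$, and $a_{n,0}=0$ when $\rho(w_n)=0$.*

**Proof.** By (R1) and (R2), the inverse Hessian at $w_n$ is bounded by a power of $\langle w_n\rangle$. Hence the distance from $w_n$ to every other critical point is at least a constant times a negative power of $\langle w_n\rangle$. The number of critical points in a ball therefore grows at most polynomially.

Substitute

$$w=w_n+\varepsilon_n|\nabla^2g(w_n)|^{-1/2}x,\qquad\varepsilon_n=\varepsilon\langle w_n\rangle^{-N'},$$

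where $|\cdot|$ denotes the matrix absolute value. For $N'$ large and $\varepsilon$ small, the ellipsoids $|x|\le2$ are disjoint. On them, the phases $(g-c_n)/\varepsilon_n^2$ are uniformly bounded in every $C^k$ and uniformly $C^2$-close to forms $\frac12\sum\pm x_a^2$. Let $\zeta_n$ be a fixed smooth cutoff in $x$, supported in $|x|\le1$ and equal to one on $|x|\le\frac12$.

The stationary phase expansion is uniform over such families of phases (Hörmander, 1983, Theorem 7.7.5). Apply it to $\zeta_n\rho$ with parameter $t\varepsilon_n^2$. Each coefficient and each remainder constant is bounded by a power of $\langle w_n\rangle$ times a $C^k$ norm of $\rho$ on the ellipsoid. These bounds are summable.

On the support of $1-\sum_n\zeta_n$, we have $|\nabla g|\ge\gamma\langle w\rangle^{-N''}$ for suitable $\gamma,N''$. Otherwise (R1), (R2) and the Newton–Kantorovich theorem would give a critical point so close that $w$ lies in the interior of its ellipsoid $|x|\le\frac12$. The derivatives of the cutoffs are polynomially bounded. Repeated integration by parts shows that the remaining integral decays faster than every power of $t$. ∎

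The coefficients in (7) are determined by the left side. Indeed, the $c_n$ are distinct, so the coefficients can be extracted one order at a time, by multiplying by $t^{m/2+r}e^{-\mathrm itc}$ and averaging over long intervals. If $\rho>0$, the left side also determines $m$ and the set of critical values.

### C.2 Recovering a function from its distribution

A function on $(0,1)$ has many rearrangements with the same distribution. In the following class, only reflection remains.

**Lemma 15.** *Let $g,\tilde g$ be regular functions on $\mathbb R$. Let $Q,\tilde Q$ be distribution functions with positive analytic Schwartz densities. Put $G=g\circ Q^{-1}$ and $\tilde G=\tilde g\circ\tilde Q^{-1}$. If $G(U)$ and $\tilde G(U)$ have the same law for uniform $U$, then $\tilde G(u)\equiv G(u)$ or $\tilde G(1-u)\equiv G(u)$.*

**Proof.** *Step 1: local widths.* Near a critical point $u_n$ of $G$, choose an increasing analytic parametrization $u_n(s)$ with $G(u_n(s))=c_n+\epsilon_ns^2$, where $\epsilon_n=\pm1$. The coefficients in (7) are then

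$$a_{n,r}=\frac{u_n^{(2r+1)}(0)}{(2r)!}\,\Gamma(r+\tfrac12)\,e^{\mathrm i\epsilon_n\pi(2r+1)/4}.$$

So the law determines $c_n$, $\epsilon_n$, and the analytic germ $u_n(s)-u_n(-s)$. Index the critical points of $\tilde G$ so that these data agree.

*Step 2: analytic continuation.* Consider

$$\mathcal C=\Big\{(u,u')\in(0,1)^2:\ \frac{G(u')-G(u)}{u'-u}=0\Big\},$$

where the quotient is $G'(u)$ on the diagonal. By (R2) and (R3), its gradient does not vanish on $\mathcal C$. Thus $\mathcal C$ is a closed analytic one-dimensional submanifold of the open square. Let $\mathcal C_n$ be its component through $(u_n,u_n)$.

The map $P(u,u')=(u'-u,\,G(u))$ is an immersion on $\mathcal C$. Off the diagonal, it sends the tangent vector $(G'(u'),G'(u))$ to

$$\big(G'(u)-G'(u'),\;G'(u)G'(u')\big),$$

which is nonzero by (R3). On the diagonal, it sends the tangent vector $(-1,1)$ to $(2,0)$.

Parametrize $\mathcal C_n$ by the arc length of its image, starting at $(u_n,u_n)$ in the direction $u'>u$. This parametrization is defined on all of $\mathbb R$, periodically if $\mathcal C_n$ is a circle. Indeed, $G$ is unbounded near both endpoints by (R4), so a path of finite length stays in a compact subset of the square.

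The image is an analytic curve whose germ is determined by Step 1. By the identity theorem,

$$P(\mathcal C_n)=\tilde P(\tilde{\mathcal C}_n)\qquad\text{for all }n. \tag{8}$$

Swapping $u$ and $u'$ reverses the parametrization. Hence each component contains at most two diagonal points.

*Step 3: components that cross the interval.* Let $y\to-\infty$ through regular values of $G$. Let $(a_y,b_y)$ be the component of $\{G>y\}$ containing $\frac12$. By (R4), these intervals are relatively compact, and they increase to $(0,1)$. Let $u_{n(y)}$ be the maximum point of $G$ on $(a_y,b_y)$, which is unique by (R3).

The curve $\mathcal C$ meets the boundary of $[a_y,u_{n(y)}]\times[u_{n(y)},b_y]$ only at the corners $(u_{n(y)},u_{n(y)})$ and $(a_y,b_y)$. Exactly one branch enters the rectangle at the first corner. It must leave the rectangle, and can do so only at the second corner. So for every $u\in[a_y,u_{n(y)}]$, there is $u'\ge u_{n(y)}$ with $(u,u')\in\mathcal C_{n(y)}$.

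The maximal values tend to infinity. After reflecting $G$ if necessary, we can therefore choose a sequence of levels whose indices $n_k$ are distinct and satisfy $u_{n_k}\to1$.

*Step 4: passage to the boundary.* Fix $u\in(0,1)$. Step 3 gives points $(u,u_k')\in\mathcal C_{n_k}$ with $u_k'\to1$. By (8), there are $(x_k,x_k')\in\tilde{\mathcal C}_{n_k}$ with

$$x_k'-x_k\to1-u,\qquad\tilde G(x_k)=\tilde G(x_k')=G(u).$$

A compact subset of the open square meets only finitely many components of $\tilde{\mathcal C}$, and each component occurs at most twice in this sequence. So a subsequence of $(x_k,x_k')$ converges to the boundary. Its limit must be $(u,1)$ or $(0,1-u)$. Hence

$$\big(\tilde G(u)-G(u)\big)\big(\tilde G(1-u)-G(u)\big)=0\qquad\text{for all }u\in(0,1).$$

Both factors are analytic, so one of them vanishes identically. ∎

### C.3 The class $\Omega_0$

Number the variables of a semi-Markovian model in a topological order. Let $B_j$ index the confounders whose last child is $X_j$, and put $R_j=B_{j+1}\cup\dots\cup B_d$. The hidden parents of $X_j$ are those in $B_j$ and some of those in $R_j$.

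A **$j$-configuration over $r$** is constructed as follows. First set $Z_{R_j}=r$. Then, for $l=1,\dots,j-1$ in turn:

1. regard $g_l$ as a function of its unassigned arguments, namely $E_l$ and possibly some confounders;
2. choose a critical point of this function and assign those arguments accordingly;
3. assign the critical value to $X_l$.

Every confounder outside $R_j$ has a child before $X_j$, because it has at least two children. A configuration therefore assigns values to all of $(X_{<j},Z)$, and in particular a value $v$ to $V_j$.

A model belongs to $\Omega_0$ if the following hold for every topological order and every $j$.

- **(G1)** All mechanisms are regular, and the conclusions of Theorem 3 hold.
- **(G2)** For almost every $r$, all functions encountered in constructing $j$-configurations over $r$ are regular, as are all resulting functions $g_j(v,\cdot)$.
- **(G3)** The limits in Lemma 11(b) hold for $g_j$ and the values $v,v'$ of any two $j$-configurations over $r,r'$. This is required for almost every pair $(r,r')$, and also with $r'=r$ for almost every $r$.
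- **(G4)** Put $O=(X_{<j},Z_{R_j})$, and let $f_\xi$ be the density of the complex measure $\mathbb E[e^{\mathrm i\xi\cdot O};V_j\in dv]$, in a jointly Borel version not depending on $g_j$. For almost every $\xi$, the limit (5) holds for $g_j$ with $b_T=1$ and $\rho(w)H(w,y)=f_\xi(v)q_j(e)$. The limits in Lemma 11(a) hold for $f=f_\xi$ and for $f=1$.

These conditions hold almost surely. For fixed $r$, the values substituted into $g_l$ form a countable set that depends only on earlier mechanisms. Fixing some arguments of a standard field leaves a standard field. Lemmas 10 and 11(b), together with Fubini's theorem, therefore give (G2) and (G3). The law of $(O,V_j)$ does not depend on $g_j$, so Lemmas 11(a), 12 and 13 give (G4). Condition (G1) was proved above. This establishes part 1 of Theorem 6.

### C.4 Recovering the model

Consider two models in $\Omega_0$ with the same observational distribution. By Theorem 3, they have the same $\sigma_j$, the same $m_j$, and the same edges between observed variables. Fix a common topological order. Dividing characteristic functions by the common Gaussian factor shows that $Y^\circ$ and $\tilde Y^\circ$ have the same law.

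We prove the following by downward induction on $j$.

> **(H$_j$)** After an invertible affine change of the coordinates $\tilde Z_{\tilde R_j}$, the vectors $(Y^\circ_{\le j},Z_{R_j})$ and $(\tilde Y^\circ_{\le j},\tilde Z_{\tilde R_j})$ have the same law. After reflecting some of the $\tilde U_l$, we also have $\tilde F_l=F_l$ for all $l>j$.

Statement (H$_d$) has just been shown. Assume (H$_j$) with $j\ge1$. Invertible affine changes preserve null sets, so the almost-everywhere conditions (G2)–(G4) remain available in the common coordinates.

**Step 1: matching the configurations.** For almost every $r$, the two models give $Y^\circ_{\le j}$ the same conditional law given that the already matched confounders equal $r$. Under this law,

$$\mathbb E\,e^{\mathrm itY_1^\circ+\mathrm i\xi\cdot(Y^\circ_2,\dots,Y^\circ_j)}=\int e^{\mathrm it\,h(w)}\rho_\xi(w)\,dw.$$

Here $w$ collects the unassigned arguments of $g_1$, and $h$ is $\alpha_1+\beta_1g_1$ as a function of those arguments. It is regular by (G2).

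The amplitude $\rho_\xi$ is Schwartz. It is obtained by integrating out variables from the product of a Schwartz density and a function whose derivatives are polynomially bounded by (R1). Also, $\rho_0>0$.

By Lemma 14, the law determines every critical value $h(w_n)$, together with the ratio $\rho_\xi(w_n)/\rho_0(w_n)$. This ratio is the characteristic function of $(Y_2^\circ,\dots,Y_j^\circ)$ given $w=w_n$. Under that conditioning, the remaining exogenous variables again have a positive Schwartz density, so the argument can be repeated.

After $j-1$ repetitions, we obtain a bijection between the $j$-configurations over $r$ of the two models. Matched configurations have the same values $y=y_{<j}$ and give $Y_j^\circ$ the same law. Let $z,\tilde z$ be their confounder values. Lemma 15 gives

$$\tilde F_j(y,\tilde z,\cdot)=F_j(y,z,\cdot)\quad\text{or}\quad\tilde F_j(y,\tilde z,1-\cdot)=F_j(y,z,\cdot). \tag{9}$$

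**Step 2: matching the mechanisms.** Choose a countable dense set of values of $r$ for which Step 1 applies and (G3) holds for all pairs, in both models. An i.i.d. sequence from a positive density has these properties almost surely.

By (R4), the points $(y,z)$ of the corresponding configurations are dense in $\mathbb R^{j-1+K}$. A union of two nowhere dense sets is nowhere dense. So the configurations satisfying one of the alternatives in (9) are dense in some nonempty open set $\mathcal U$. Retain only these configurations, and reflect $\tilde U_j$ if necessary, so that the first alternative holds.

Take two retained configurations, with inputs $v,v'$ in the first model and $\tilde v,\tilde v'$ in the second. By (9), the sequences of pairs in Lemma 11(b), expressed on the scale of $Y_j^\circ$, agree up to finitely many terms. Their limit laws therefore agree. The first marginal gives $\alpha_j=\tilde\alpha_j$ and $\beta_j=\tilde\beta_j$. The joint law then gives

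$$|v-v'|=|\tilde v-\tilde v'|.$$

Hence there is an affine isometry $I$ of $\mathbb R^{m_j-1}$ such that $\tilde v=Iv$ for all retained configurations.

Write $v=(v_0,v_B)$, where $v_B$ consists of the rescaled coordinates $z_{B_j}$. The remaining part $v_0$ is an affine function of $(y,r)$. Split $\tilde v$ and $I=(I_0,I_B)$ in the same way. The identity

$$\tilde v_0(y,r)=I_0\big(v_0(y,r),v_B\big)$$

between affine functions holds on a dense subset of $\mathcal U$, and hence everywhere. So $I_0$ does not depend on $v_B$. The linear part of $I$ therefore maps the $v_B$-subspace into the $\tilde v_B$-subspace, which gives $|B_j|\le|\tilde B_j|$. Exchanging the models gives equality. As $I$ is an isometry, its linear part is block diagonal.

Thus, on the retained configurations, $\tilde z_{\tilde B_j}$ is an invertible affine function of $z_{B_j}$. Change the coordinates of $\tilde Z_{\tilde B_j}$ to make this function the identity. Then $\tilde F_j=F_j$ on a dense subset of $\mathcal U\times(0,1)$. By analyticity, the equality holds everywhere.

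**Step 3: matching the laws of the confounders.** If $B_j$ is empty, (H$_{j-1}$) follows by marginalization. Otherwise, use $I$ to identify the input spaces. Both models then have the form $X_j=G(V_j,U_j)$, with the same function

$$G(v,u)=g_j(v,Q_j^{-1}(u)).$$

Write $O=(Y^\circ_{<j},Z_{R_j})$ in the common coordinates. By (H$_j$) and Step 2, the law of $(O,X_j)$ is the same in both models.

At a critical point, $\det\nabla^2G=\det\nabla^2g_j/q_j(e)^2$. Hence (G4) shows that, for almost every $\xi$ and every local maximum $(v,u)$ of $G$,

$$f_\xi(v)=\frac{|\det\nabla^2G(v,u)|^{1/2}}{\kappa_{m_j}}\,\lim_{T=2^n\to\infty}T^{m_j/2}\,\mathbb E\Big[e^{\mathrm i\xi\cdot O}\,\psi\big(T(X_j-G(v,u))\big)\Big].$$

The right side is the same in both models, since isometries and reflections preserve the Hessian determinant. So $f_\xi(v)=\tilde f_\xi(v)$ at all these maxima.

Sum over the maxima with $\frac12<u\le u_1$, and let $u_1\to1$. Lemma 11(a) applies in each model, with its own normalization $L$ or $\tilde L$. The choice $f=1$ gives $L/\tilde L\to1$. The weighted sums then give $f_\xi=\tilde f_\xi$ almost everywhere.

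This holds for almost every $\xi$, so the laws of $(O,V_j)$ agree. Since $V_j$ determines $Z_{B_j}$, we obtain (H$_{j-1}$).

**Conclusion.** Statement (H$_0$) says that the models are equivalent. It remains to compare their hidden edges.

Each $g_j$ has a nondegenerate critical point, so it is not constant along any direction. Hence $F_j$ is constant along a direction in $z$-space exactly when that direction has zero components on the hidden parents of $X_j$. For any set of observed nodes, the codimension of the intersection of these subspaces equals the number of confounders with a child in that set. The linear part of $A$ preserves this number. By inclusion–exclusion, both graphs have the same number of confounders with each possible set of children. ∎
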